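# Polynomial Integrality Gaps in Capped-Chain Barter Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Kidney exchanges arrange transplants in short cycles and in chains begun by altruistic donors. Branch-and-price solvers steer their search by a linear program (LP) with one variable per legal cycle or chain, whose bound is nearly exact in experiments. We show that this bound can be off by a polynomial factor, even when all transplants count equally and cycles have length at most three. We construct pools of $n$ pairs, with chain cap $K=\Theta(n^{3/4})$, in which the LP serves every pair. No matching serves more than an $O(K^{-1/3})$ fraction, even if it ignores the chain cap. The gap is linear in the number of altruists, which is the worst possible for a fixed cycle cap.

For weighted clearing with a fixed cycle cap, in pools where every pair is compatible with a constant fraction of the altruists, we determine the worst-case gap up to a constant factor. It is $\Theta(\sqrt K)$ in terms of the chain cap, and $\Theta(n^{1/3})$ without one. We also show that edge branching without cuts needs $2^{\Omega(n^{1/4})}$ nodes to certify even a crude approximation, and that clearing remains hard to approximate when an optimal LP solution is supplied for free.

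## 1 Introduction

Many patients with kidney failure have a willing living donor whose kidney they cannot accept. A *kidney exchange* lets such patient-donor pairs trade donors (Roth, Sönmez, and Ünver 2004). Trades take place in cycles, and in chains started by altruists who ask for nothing in return. Exchanges cap the lengths of both, and then look for the most valuable set of disjoint trades.

A leading family of clearing algorithms uses branch and price (Abraham, Blum, and Sandholm 2007; Glorie, van de Klundert, and Wagelmans 2014; Plaut, Dickerson, and Sandholm 2016a). These algorithms solve an LP with exponentially many variables. For chains this is costly, because the search for a new variable must avoid paths that loop back on themselves. The cost is accepted because the resulting bound is so good. Pansart, Cambazard, and Catusse (2022) describe the formulation as the tightest known, and report gaps below 0.5% throughout their experiments.

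In this paper, we ask whether anything guarantees that accuracy. There is reason to hope so. Any altruist may feed any path she can reach, and a chain may stop anywhere. Fractional chains therefore form a single-commodity flow, and such flows can be made integral without loss. If the cap is then ignored, the only possible loss comes from parts of the integral flow that close up into loops.

We show that almost everything can be lost in this way. Our pools have unit weights, any fixed cycle cap, and $a$ altruists. The LP serves every patient, while no matching serves more than a $23/a$ fraction (Theorem 1). This gives a gap of $\Omega(K^{1/3})$ in the chain cap and $\Omega(n^{1/4})$ in the number of pairs. To our knowledge, no superconstant lower bound was known for maximum-cardinality clearing with a fixed cycle cap.

With weights, the construction gives a gap of $\Omega(\sqrt K)$. We prove a matching upper bound when the cycle cap is fixed and each pair is compatible with a constant fraction of the altruists (Theorem 2). Finally, we show that the difficulty of long chains does not end with pricing. Edge branching closes the gap exponentially slowly (Theorem 3). Unless P = NP, even a free optimal LP solution does not lead to a good matching in polynomial time (Theorem 4).

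## 2 Preliminaries

A *compatibility graph* is a directed graph $G=(V,E)$ with $V=P\cup A$. Here $P$ is a set of $n$ patient-donor pairs and $A$ is a set of altruists. Altruists have no incoming edges. Each edge $e$ is a possible transplant with weight $w(e)\ge 0$. An altruist is *universal* if she has an edge to every pair.

All paths and cycles are directed and simple. Their *length* is their number of vertices, and *disjoint* means vertex-disjoint. A *chain* is a path that starts at an altruist. Given a cycle cap $L\ge2$ and a chain cap $2\le K\le\infty$, let $\mathcal C(L,K)$ be the set of cycles of length at most $L$ and chains of length at most $K$. A *matching* is a set of disjoint members of $\mathcal C(L,K)$, and OPT is the largest weight of a matching. With unit weights, OPT counts the pairs served.

The relaxation that we study is

$$\mathrm{LP}=\max\Big\{\sum_{c\in\mathcal C(L,K)}w(c)x_c\;:\;\sum_{c\ni v}x_c\le1\ \ \forall v\in V,\quad x\ge0\Big\}.$$

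The *gap* of an instance is $\mathrm{LP}/\mathrm{OPT}$.

We use one standard consequence of the Jordan curve theorem. If four distinct points lie on the boundary of a disc, then two curves in the disc that join them in alternating pairs must meet. In particular, two disjoint curves that join the two sides of a strip have their ends in the same order on both sides.

Section 3 reviews earlier work. Section 4 builds our gadgets, and Section 5 uses them to bound the gap. Section 6 gives the consequences for solvers.

## 3 Bounding the Value of a Barter Market

### Relaxations used for clearing

The formulation above goes back to Roth, Sönmez, and Ünver (2007) and Abraham, Blum, and Sandholm (2007). Plaut, Dickerson, and Sandholm (2016a) showed that internal loops break the chain pricing method of Glorie, van de Klundert, and Wagelmans (2014). They later showed that their own repair also fails for chains, and that chain pricing is NP-complete (Plaut, Dickerson, and Sandholm 2016b).

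Subsequent solvers either price chains by more expensive methods (Riascos-Álvarez, Bodur, and Aleman 2020; Pansart, Cambazard, and Catusse 2022) or accept a weaker relaxation (Dickerson et al. 2016). Barkel et al. (2025) survey the models. Our lower bounds on the gap apply to every weaker relaxation as well.

Viewing clearing as set packing bounds the gap by $\max\{L,K\}$ (see Füredi, Kahn, and Seymour 1993). The tight examples for set packing do not transfer to chains. Two paths that share a vertex can swap their remainders there, which creates chains that the construction did not intend.

### Gaps for disjoint paths

Planar crossings give polynomial gaps for multicommodity routing (Garg, Vazirani, and Yannakakis 1997). They also give hardness and gap results for length-bounded routing (Guruswami et al. 2003; Baier et al. 2010). In those problems, a path earns nothing unless it reaches its own destination or meets its length bound. In ours, a chain earns something at every step, and we allow the matching to ignore the cap.

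We borrow the use of planarity from that work, along with three other ideas. Our ring is a form of the cylindrical grid of directed graph theory (Reed et al. 1996; Kawarabayashi and Kreutzer 2015). Gadgets in which one traversal restricts another go back to Fortune, Hopcroft, and Wyllie (1980). Björklund, Husfeldt, and Khanna (2004) arranged gadgets in a tree to limit the length of a single path. Our task is to limit many paths at once while keeping a perfect fractional solution.

## 4 Forcing Chains to Exclude Each Other

We build a gadget that many fractional chains can traverse in full. Integral chains can cross it together only by skipping nearly all of it.

A *gadget of width $m$* is a directed graph with *ports* $\mathrm{in}_i$ and $\mathrm{out}_i$ for $i\in\mathbb Z_m$. An in-port is a dangling edge into a vertex, and an out-port is a dangling edge out of one. A *pass* $i\to j$ is a path in the gadget that enters by $\mathrm{in}_i$ and leaves by $\mathrm{out}_j$. For each $i$, the gadget has a designated pass $i\to i$, called *route $i$*. The *series* $X\cdot Y$ of two gadgets of equal width joins $\mathrm{out}_i$ of $X$ to $\mathrm{in}_i$ of $Y$ and concatenates their routes.

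### Rings and locks

For $m\ge2$, the *ring* $R_m$ is a directed torus with its diagonal removed. Its vertices are the $(p,q)\in\mathbb Z_m^2$ with $p\ne q$. It has edges from $(p,q)$ to $(p,q+1)$ and to $(p+1,q)$, whenever these are vertices. The *depth* of $(p,q)$ is the residue of $q-p$ in $\{1,\dots,m-1\}$. Row $i$ and column $i$ are the paths

$$I_i=\big((i,i+1),(i,i+2),\dots,(i,i-1)\big),$$
$$O_i=\big((i+1,i),(i+2,i),\dots,(i-1,i)\big).$$

The path $I_i$ runs from depth $1$ to depth $m-1$, and $O_i$ runs from depth $m-1$ to depth $1$. The paths $I_i$ and $O_j$ are disjoint exactly when $i=j$. There is no other way to cross the ring disjointly in both directions.

**Lemma 1.** *Let $\pi$ be a path in $R_m$ from depth $1$ to depth $m-1$, and let $\rho$ be a path from depth $m-1$ to depth $1$. If they are disjoint, then $\pi=I_i$ and $\rho=O_i$ for some $i$.*

*Proof.* For $m=2$ the ring consists of two isolated vertices, and the claim is immediate. Let $m\ge3$.

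Unroll the ring to the planar grid on $\{(p,q)\in\mathbb Z^2:1\le q-p\le m-1\}$. The ring is the quotient of this strip by the translation $(m,m)$. Every path in the ring lifts to the strip, and its lifts are translates of one another. Order the points on each side of the strip by their first coordinate.

Fix a lift of $\pi$, from $(p,p+1)$ to $(p',p'+m-1)$. Each lift of $\rho$ runs from some $(q+1-m,q)$ to some $(q'-1,q')$. Coordinates never decrease along a path, so $p\le p'$ and $q\le q'$.

Take the last lift of $\rho$ whose start precedes the end of the lift of $\pi$. The next lift starts at $(q+1,q+m)$. By disjointness, this point comes strictly after the end of the lift of $\pi$, so $p'\le q$. The chosen lift also precedes the lift of $\pi$ on the other side of the strip, so $q'-1<p$. Together these give

$$p\le p'\le q\le q'\le p.$$

All four numbers are equal. Hence $\pi$ stays in one row, and $\rho$ stays in the column with the same index. □

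For a gadget $X$ of width $m$, the gadget $\mathrm{Lock}(X)$ surrounds $X$ by a copy of $R_m$. We join the last vertex of $I_i$ to $\mathrm{in}_i$ of $X$, and join $\mathrm{out}_i$ of $X$ to the first vertex of $O_i$. The new $\mathrm{in}_i$ enters the first vertex of $I_i$, and the new $\mathrm{out}_i$ leaves the last vertex of $O_i$. Route $i$ follows $I_i$, then route $i$ of $X$, then $O_i$.

**Lemma 2.** *In a set of disjoint passes of $\mathrm{Lock}(X)$, at most one pass meets $X$. Such a pass has the form $i\to i$. Its part before first entering $X$ is $I_i$, and its part after last leaving $X$ is $O_i$.*

*Proof.* For any pass that meets $X$, these two parts are disjoint and cross the ring in opposite directions. By Lemma 1 they are $I_i$ and $O_i$ for some $i$, which also determines the ports. A second such pass would contain some $I_j$. But $I_j$ meets $O_i$ if $j\ne i$, and equals $I_i$ otherwise. □

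### Preventing repeated visits

A lock admits only one pass to its interior. That pass could still leave and re-enter the interior many times, using the deep part of the ring. We prevent this by the way in which we arrange the interior.

Let $Y$ have width $m$. The gadget $\mathrm{Bank}(Y)$ has width $4m$ and consists of four disjoint copies $Y_0,\dots,Y_3$ of $Y$. For $0\le i<m$, its ports and route with index $jm+i$ are those of $Y_j$ with index $m-1-i$. Note that the numbering within each copy is reversed.

Given a cyclic order of ports, two disjoint passes *cross* if their four ports alternate in that order.

**Lemma 3.** *For any gadget $X$, no two disjoint passes of $\mathrm{Bank}(\mathrm{Lock}(X))$ cross in the cyclic order $\mathrm{in}_0,\mathrm{out}_0,\mathrm{in}_1,\mathrm{out}_1,\dots$*

*Proof.* We first consider a single lock.

**Claim:** No two disjoint passes of $\mathrm{Lock}(X)$ cross in the cyclic order $\mathrm{out}_0,\mathrm{in}_0,\mathrm{out}_1,\mathrm{in}_1,\dots$

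*Proof:* The vertex $(i,i+1)$ carries the consecutive ports $\mathrm{in}_i$ and $\mathrm{out}_{i+1}$. So a pass with one vertex has consecutive ports. By Lemma 2, so does a pass that meets $X$. A pass with consecutive ports crosses nothing.

In the remaining case, $m\ge3$ and both passes lie in the ring, with four distinct ends of depth $1$. The quotient of the strip in Lemma 1 draws the ring in an annulus, with the vertices $(i,i+1)$ in cyclic order on the outer circle. The ends of two disjoint paths cannot alternate on this circle, so their ports do not alternate either. ■

Reversing the numbering turns the order of the claim, read backwards, into the order of the lemma. This handles two passes in the same copy. Passes in different copies do not cross because the ports of each copy form an interval. □

**Lemma 4.** *For any gadget $X$, a set of disjoint passes of $\mathrm{Lock}(\mathrm{Bank}(\mathrm{Lock}(X)))$ meets at most one of the four copies of $\mathrm{Lock}(X)$.*

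*Proof.* Let $m$ be the width of the bank. By Lemma 2, at most one pass meets the bank, and it begins with some $I_i$ and ends with $O_i$. Both the outer ring and the conclusion of Lemma 3 are unchanged by a cyclic shift of indices. We may therefore take $i=0$ and write indices as integers in $\{0,\dots,m-1\}$.

The visits of this pass to the bank are disjoint passes $i_1\to j_1,\dots,i_t\to j_t$ of the bank, with $i_1=j_t=0$. Each lies in a single copy, so it suffices to show that $t=1$. Suppose that $t\ge2$.

Between visits $s$ and $s+1$, the pass follows the outer ring from $(j_s+1,j_s)$ to $(i_{s+1},i_{s+1}-1)$. This part avoids $I_0$ and $O_0$. Its coordinates thus stay in $\{1,\dots,m-1\}$ and never decrease, which gives

$$1\le j_s<i_{s+1}\qquad\text{for all }s<t.\tag{1}$$

Call a port of the bank *late* if it follows $\mathrm{out}_{j_1}$ in the list $\mathrm{in}_0,\mathrm{out}_0,\dots,\mathrm{in}_{m-1},\mathrm{out}_{m-1}$. By (1), the second visit enters by a late port. A visit that enters by a late port also leaves by one, since otherwise it would cross the first visit, contrary to Lemma 3. By (1) again, the next visit then enters by a late port. By induction the last visit leaves by a late port, which contradicts $j_t=0$. □

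### Chains that stop inside

A chain need not come back out of a lock, and then Lemma 2 does not constrain it. We limit what such a chain gains by nesting locks.

Fix $\ell\ge1$. A *stretch* is a gadget of width $2$ consisting of a path of length $\ell$. Both in-ports enter its first vertex, both out-ports leave its last vertex, and both routes are the whole path. Let $H_0$ be a stretch, and let

$$H_{h+1}=\mathrm{Lock}\big(\mathrm{Bank}\big(\mathrm{Lock}(H_h\cdot H_h)\big)\big).$$

Thus $H_{h+1}$ contains eight copies of $H_h$. The following facts hold by induction.

- The width of $H_h$ is $2\cdot4^h$.
- Every vertex lies on exactly two routes, and every edge lies on a route.
- Every route contains $2^h$ stretches and the same number $r_h$ of ring vertices.

A ring of width $m$ adds $2(m-1)$ vertices to a route. Hence $r_0=0$ and $r_{h+1}\le 20\cdot4^h+2r_h$, so $r_h\le10\cdot4^h$. The outermost ring alone gives $r_h\ge2\cdot4^h$ for $h\ge1$.

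We now allow paths that start or stop inside a gadget. An end of a path is *loose* if the path does not use a port there.

**Lemma 5.** *A set of disjoint paths in $H_h$ with $e$ loose ends in total meets at most $2^h(1+6e)$ stretches.*

*Proof.* The claim is trivial for $h=0$. Consider a set of disjoint paths in $H_{h+1}$. Their maximal subpaths in each copy of $H_h$ form a set of disjoint paths in that copy. Every loose end of such a subpath is a loose end of an original path.

If $e=0$, Lemma 4 shows that at most two copies of $H_h$ are met. By induction, at most $2\cdot2^h$ stretches are met. If $e\ge1$, summing over all eight copies gives at most

$$2^h(8+6e)\le2^{h+1}(1+6e)$$

stretches. □

For $h\ge1$, put $a=4^h$, and define the *corridor* to be a series of $a$ copies of $H_h$. It has $2a$ routes, each of length

$$k=a(2^h\ell+r_h).$$

Every vertex lies on two routes. The corridor therefore has $ak$ vertices, of which $a^2r_h\le10a^3$ belong to rings. We use it as a graph of pairs by dropping its dangling edges and merging parallel edges.

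Applying Lemma 5 to every copy of $H_h$ gives our main estimate.

**Lemma 6.** *In a union of $b$ disjoint corridors, any $t$ disjoint paths meet at most $2^h(ab+12t)$ stretches. No cycle of length at most $\ell$ meets a stretch.*

*Proof.* There are $ab$ copies of $H_h$ and at most $2t$ loose ends. A cycle that meets a stretch contains the whole stretch and at least one other vertex. □

## 5 The Size of the Gap

### Counting transplants

**Theorem 1.** *For every $a=4^h$ with $h\ge1$, there is a unit-weight compatibility graph with $a$ altruists and $n=ak$ pairs, where $a^3\le k\le a^3+10a^2$. All its in-degrees and out-degrees are at most two, and it has the following properties.*

1. *There are $2a$ chains of length $k+1$ that cover every vertex exactly twice. Hence $\mathrm{LP}=n$ whenever $K\ge k+1$.*
2. *For every $L\le a^{3/2}$ and every $K\le\infty$, we have $\mathrm{OPT}\le23k$. This remains true if all altruists are made universal.*

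*Proof.* Take a corridor with $\ell=8^h=a^{3/2}$. Then $2^h\ell=a^2$, which gives the bounds on $k$. Add $a$ altruists, and join altruist $j$ to the first vertices of routes $2j$ and $2j+1$, for $0\le j<a$.

The resulting $2a$ chains cover every vertex twice and contain every edge, which gives the degree bound. Assigning $1/2$ to each chain is feasible and has value $ak=n$. No feasible solution has a larger value.

Now consider any matching, with or without universal altruists. Deleting the altruists from its chains leaves at most $a$ disjoint paths in the corridor. By Lemma 6, the matching meets at most $13a2^h$ stretches, which contain $13a^3$ pairs. There are at most $10a^3$ ring vertices. So it serves at most $23a^3\le23k$ pairs. □

The gap is at least $a/23$. Since $k$ grows by a bounded factor from one value of $h$ to the next, the worst-case gap is $\Omega(K^{1/3})$ for every fixed $L$. In terms of the pool size it is $\Omega(n^{1/4})$.

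The theorem also has an interpretation that does not involve the LP. Call two pools *identical* if they are copies of one graph. When they are merged, each copy of $u$ can donate to each copy of $v$ whenever $u$ can donate to $v$.

**Corollary 1.** *For every fixed $L$ and infinitely many $n$, there are two identical pools of $n$ pairs with the following property. With uncapped chains, each can serve only an $O(n^{-1/4})$ fraction of its patients alone, but the merged pool can serve all of them.*

*Proof.* In Theorem 1, give each of the two chains through a vertex its own copy of that vertex. □

### Weighted transplants

With weights, the ring vertices can be made worthless, so the stretches need not be long. The resulting bound is tight for a natural class of pools. Call a pool *$\theta$-accessible* if every pair has edges from at least $\theta|A|$ altruists. Nothing is assumed about edges between pairs.

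**Theorem 2.** *Fix $L$ and $\theta\in(0,1]$. Among weighted $\theta$-accessible pools with $n$ pairs, $|A|\ge1$ altruists, and chain cap $K$, the largest gap is*

$$\Theta\Big(1+\min\big\{|A|,\ \sqrt K,\ \sqrt{n/|A|}\big\}\Big).$$

*The lower bound uses weights in $\{0,1\}$ that depend only on the recipient, and holds even if the matching ignores the chain cap. The upper bound is attained by a polynomial-time rounding of any feasible LP solution, given by its support. In every pool, accessible or not, the gap is at most $L+|A|$.*

In particular, the worst gap in this class is $\Theta(\sqrt K)$ as a function of the cap. With no cap it is $\Theta(n^{1/3})$, attained with $\Theta(n^{1/3})$ altruists.

*Proof.* Let $g$ be the minimum in the statement.

**Lower bound.** We may assume that $g\ge4\sqrt{L+11}$, since otherwise a pool with one recipient of weight $1$ suffices. Let $a=4^h$ be the largest power of four with $a\le g/\sqrt{L+11}$. Take $b=\lfloor|A|/a\rfloor$ corridors with $\ell=L$. Then

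$$k+1\le(L+11)a^2\le g^2\le K,$$

and the corridors contain $abk\le|A|g^2\le n$ pairs. Add isolated pairs to reach $n$, and then add $|A|$ universal altruists.

An edge has weight $1$ if it enters the last vertex of a stretch, and weight $0$ otherwise. A chain that follows a whole route has weight $\mu=a2^h$. Giving two routes to each of $ab$ altruists, with value $1/2$ each, shows that $\mathrm{LP}\ge ab\mu$. Since $|A|\le2ab$, Lemma 6 bounds the weight of every matching, capped or not, by

$$2^h(ab+12|A|)\le25b\mu.$$

The gap is at least $a/25=\Omega(g)$.

**Upper bound.** We use the standard greedy argument for set packing, with a limit on the number of rounds.

**Claim:** Consider vertex sets $S$ of size at most $t$, with weights $w(S)\ge0$ and masses $y_S\ge0$. Suppose that the total mass is at most $M$ and the mass through each vertex is at most $\lambda$. Repeatedly choose the heaviest set disjoint from those already chosen, for at most $d$ rounds. The total weight $Z$ of the chosen sets satisfies

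$$\sum_S y_Sw(S)\le(\lambda t+M/d)Z.$$

If the process is run until no set can be added, the term $M/d$ may be omitted.

*Proof:* Charge each set that meets a chosen set to the first chosen set that it meets. That set is at least as heavy, and is charged mass at most $\lambda t$. If any set is uncharged, then $d$ sets were chosen, and the uncharged set has weight at most $Z/d$. ■

Let $x$ be feasible. Applied to the cycles in its support, the claim gives a matching with at least $1/L$ of their contribution to the objective. The chains have total mass at most $|A|$, so the heaviest chain in the support has at least $1/|A|$ of their contribution. This proves the bound $L+|A|$ for every pool.

For accessible pools, we can also round the chains in a second way. Applied to their first edges, the claim gives a matching with at least half of the contribution of those edges.

For the remaining edges, put $\kappa=\min\{K,n/|A|\}$ and $s=\lceil\sqrt\kappa\rceil$. Delete the altruist from each chain $c$. Cut the remaining path into segments of $s$ edges, the last possibly shorter, and give each segment mass $x_c$. Each segment has at most $s+1$ vertices, and the mass through any pair is at most $2$. The LP constraints and the cap give

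$$\sum_{\text{chains }c}x_c\,|c\cap P|\le\min\{K|A|,n\}=\kappa|A|.$$

So the segments have total mass at most $|A|(\kappa/s+1)\le|A|(s+1)$.

Apply the claim with $d=\lceil\theta|A|\rceil$. It returns at most $d$ disjoint segments and loses a factor of at most $(2+1/\theta)(s+1)$. Each pair has edges from at least $d$ altruists, so the segments can be given distinct altruists. The resulting chains obey the cap, because each segment has at most $K-1$ vertices.

The best of the matchings obtained from cycles, first edges, and segments is therefore within a factor of $L+2+(2+1/\theta)(s+1)$ of the value of $x$. Together with the bound $L+|A|$, this gives $O(1+g)$. □

## 6 Consequences for Clearing Algorithms

### Branching on edges

Glorie, van de Klundert, and Wagelmans (2014) and Plaut, Dickerson, and Sandholm (2016a) branch on the edge values $x(e)=\sum_{c\ni e}x_c$. In an *edge-branching tree*, each internal node picks an edge with $0<x(e)<1$ in some feasible solution of its LP. Its two children add the constraints $x(e)=0$ and $x(e)=1$. The choice of edge is arbitrary, and no other constraints are added.

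**Theorem 3.** *Take the graph of Theorem 1 with universal altruists, $L\le a^{3/2}$, and $K\ge k+1$. In any edge-branching tree, every node of depth at most $a/10$ has LP value at least $n/2$. Hence certifying an approximation ratio below $a/46$ from the LP bounds at the leaves requires at least $2^{a/10}=2^{\Omega(n^{1/4})}$ leaves.*

*Proof.* Consider a node of depth $d\le a/10$, and let $F$ be the set of edges fixed to $1$.

**Claim:** Every connected component of $F$ is a path or a cycle of length at most $L$.

*Proof:* Suppose that $e$ is added to $F$ because it is fractional in a feasible solution $x$. Choose $c\in\mathcal C(L,K)$ that contains $e$ and has $x_c>0$. For each $f\in F$, the variables that contain $f$ use the whole capacity of both its ends. Thus $c$ contains every component of $F$ that it meets. The new component is a connected subgraph of $c$, and the claim follows by induction. ■

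Call the ends of the $d$ branching edges *touched*. At most $d$ altruists and $2d$ pairs are touched. Give each path of $F$ that does not start at an altruist its own untouched altruist. Assign value $1$ to all the resulting chains and cycles. They have length at most $d+2\le K$, cover $F$, and use no edge fixed to $0$.

At least $a-2d$ altruists remain untouched and unused. Deleting the touched pairs from the $2a$ routes leaves at most $2a+4d$ pieces, which cover each untouched pair twice. Take the $2(a-2d)$ longest pieces, or all of them if there are fewer. Give at most two to each remaining altruist, with value $1/2$ each. The solution is feasible at the node, and its value is at least

$$\frac{a-2d}{a+2d}\,(n-2d)\ge\frac23\cdot\frac34\,n=\frac n2.$$

By Theorem 1, $n/2\ge(a/46)\,\mathrm{OPT}$. In a tree that certifies a better ratio, every leaf therefore has depth greater than $a/10$. □

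### Clearing when the LP is free

Clearing is hard to approximate when $K$ is part of the input, simply because long paths are hard to find. One might hope that the hardness disappears once pricing has been paid for. Our corridors rule this out by acting as decoys for the LP.

We use a theorem of Björklund, Husfeldt, and Khanna (2004). For every fixed $\varepsilon>0$, unless P = NP, no deterministic polynomial-time algorithm finds a path of length $N^\varepsilon$ in every $N$-vertex digraph that has a Hamiltonian cycle.

**Theorem 4.** *Fix $L$, let $K$ be part of the input, and suppose that* P ≠ NP. *Even with universal altruists, no deterministic polynomial-time algorithm achieves either of the following.*

1. *An approximation ratio of $o(K^{1/3})$ for unit weights, given optimal primal and dual solutions of the LP.*
2. *An approximation ratio of $o(\sqrt K)$ for general weights, given a feasible LP solution of value at least $\mathrm{LP}/2$.*

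By Theorem 2, the second bound is tight for universal altruists.

*Proof.* Let $D$ be a Hamiltonian digraph on $N$ vertices, with $N$ large and without self-loops. To *expand* a graph, replace each vertex by a path of length $L$, with incoming edges entering its first vertex and outgoing edges leaving its last. An expanded graph has no cycle of length at most $L$. A path of length $t$ in it gives a path of length at least $t/L-2$ in the original graph, after its visits to its first and last blocks are discarded. Disjoint paths remain disjoint.

**Part 1.** Take the largest corridor from Theorem 1 with $k\le N$, so that $k=\Theta(N)$. Add $a$ disjoint copies of $D$ and expand the whole graph. Then add $a$ universal altruists, and set $K=Lk+1$.

The expanded routes, with value $1/2$ each, form an LP solution of value $aLk$. There are no legal cycles, and every chain has weight at most $Lk$. So a price of $Lk$ on each altruist and $0$ on each pair is dual feasible, and both solutions are optimal. Each expanded copy of $D$ contains a path of length $Lk$, so $\mathrm{OPT}=aLk$.

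Since $a=\Theta(K^{1/3})$, an algorithm as in part 1 has ratio at most $a/26$ for large $N$. It returns a matching of weight at least $26Lk$. Undoing the expansion gives at most $a$ disjoint paths with at least $26k-2a\ge24k$ vertices in total. By Theorem 1, at most $23k$ of these lie in the corridor. Hence some path in a copy of $D$ has length at least $k/a=\Omega(N^{2/3})$, a contradiction.

**Part 2.** Take the largest corridor with $\ell=L$ and $k\le N$, weighted as in Theorem 2. Now $k=\Theta(a^2)=\Theta(N)$. Add $a$ expanded copies of $D$ and $a$ universal altruists, and set $K=k+1$. Give weight $\mu/k$ to every edge whose head lies in a copy of $D$, where $\mu=a2^h$.

The routes give an LP solution of value $a\mu$. By Lemma 6, legal cycles have weight $0$, and a chain in the corridor has weight at most $2^h(a+12)\le2\mu$. A chain in a copy of $D$ has weight at most $\mu$. So $\mathrm{LP}\le2a\mu$, and the solution is a valid input. The copies of $D$ show that $\mathrm{OPT}\ge a\mu$.

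For large $N$, an algorithm as in part 2 has ratio at most $a/14$, and returns weight at least $14\mu$. By Lemma 6, at most $13\mu$ comes from the corridor. The chains therefore contain at least $k$ vertices of the expanded copies of $D$. One of them gives a path in $D$ of length at least $k/(aL)-2=\Omega(\sqrt N)$, again a contradiction. □

## 7 Conclusions & Future Research

We showed that the LP used to clear capped-chain exchanges can overstate the number of possible transplants by a factor proportional to the number of altruists. This gives gaps polynomial in the chain cap and in the pool size, and they persist when the matching may ignore the cap. For weighted accessible pools with a fixed cycle cap, we determined the gap up to a constant factor. These are worst-case results for long chains. They do not bear on small caps such as $K=4$, where set packing already bounds the gap by a small constant.

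We did not determine the exponent for unit weights. For accessible pools with a fixed cycle cap, the gap lies between $\Omega(K^{1/3})$ and $O(\sqrt K)$. It also remains open whether the weighted upper bound holds without accessibility when the matching may exceed the cap.

Finally, our bounds do not cover cutting planes. The routes of a corridor intersect pairwise, so a single clique inequality removes the fractional solution of Theorem 1. It would be valuable to know whether clique inequalities always reduce the unit-weight gap to a polylogarithmic factor.
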